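# Hölder Error Bounds as Constraint Qualifications for Multiobjective Optimization Problems with Polyhedral Equilibrium Constraints and Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which orders $\sigma<1$ a local error bound of the constraint system still forces M-stationarity at a local weak efficient solution. The constraint functions are assumed to be $C^{1,1}$, and the constraint set is locally a product of a finite union of polyhedra with second-order or semidefinite cones. Every order $\sigma>3/4$ is shown to suffice, for all locally Lipschitz objectives and for any number and size of the cones. The order $3/4$ does not suffice, even for polynomial data and two second-order cones. For one second-order cone and $C^{1,1}$ objectives, the critical order is $2/3$. An example with order $5/6$ shows that the main result does not extend to general nonconvex cones. Applications to conic programs and to problems with complementarity constraints are given.

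## 1. Introduction

This paper concerns the multiobjective optimization problem with equilibrium constraints studied by Zhu and Li [1]:

(MOPEC)
$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\quad h(x)=0,\quad 0\in q(x)+Q(x),\quad x\in\Theta. \tag{1}
$$

Here $f:\mathbb R^n\to\mathbb R^p$ is locally Lipschitz, $g,h,q$ are continuously differentiable, the set-valued map $Q$ has closed graph, and $\Theta$ is closed. The feasible set is $S=\Psi^{-1}(D)$, where
$$
\Psi(x):=(g(x),h(x),x,-q(x),x),\qquad D:=(-\mathbb R^r_+)\times\{0\}\times\operatorname{gph}Q\times\Theta. \tag{2}
$$

A point $\hat x\in S$ is a *local weak efficient solution* if no $x\in S$ near $\hat x$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$. The constraint system has a *local error bound with order* $\sigma\in(0,1]$ at $\hat x$ if, for some $M>0$,
$$
d(x,S)\le M\,d(\Psi(x),D)^\sigma\quad\text{for all $x$ near }\hat x. \tag{3}
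$$
The point $\hat x$ is *M-stationary* if, for some $\lambda\in\mathbb R^p_+$ with $\sum_i\lambda_i=1$,
$$
0\in\partial\langle\lambda,f\rangle(\hat x)+\nabla\Psi(\hat x)^*N(D,\Psi(\hat x)), \tag{4}
$$
where $\partial$ and $N$ denote the limiting subdifferential and normal cone.

An error bound with order 1 is a standard constraint qualification for (4); see [2] and [1, Corollary 16]. Error bounds with smaller order are much more common. They are known for analytic equilibrium systems [3], linear matrix inequalities [4], and linear systems over symmetric cones [5]. Zhu and Li define error bounds with arbitrary order and derive exact penalization from them, but they obtain multipliers only from order 1. This leads to our question: *how far below 1 can the order be while (3) remains a constraint qualification?*

For polyhedral constraint sets and $C^{1,1}$ constraint functions, the answer follows from known results. An order above $1/2$ gives the Abadie condition, which yields M-stationarity for smooth disjunctive programs by a theorem of Flegel et al. [6]. The same number $1/2$ appears in the work of Yang and Meng [7] on lower order exact penalties.

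For nonpolyhedral sets the Abadie condition is not enough, because the linear image of the normal cone in (4) need not be closed. Existing multiplier rules therefore use a further hypothesis. One is closedness itself, which Pataki [8] characterized for a large class of convex cones. Another is an error bound with order 1 for the linearized system, as in Gfrerer [9]. Asymptotic regularity [10] is a third. We know of no earlier result in which a fractional order in (3) alone replaces such hypotheses for nonpolyhedral cones.

Suppose that $g,h,q$ are $C^{1,1}$ and that, in smooth local coordinates, $D$ is a product of a finite union of polyhedra with second-order or semidefinite cones. We prove the following.

* Every order $\sigma>3/4$ implies M-stationarity, independently of the number and size of the cones (Theorem 8). This holds more generally for amenable cones with quadratic contact.
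* If there is only one second-order cone and $f$ is $C^{1,1}$, every order $\sigma>2/3$ suffices (Theorem 10).
* Both statements are false at the endpoint (Examples 11 and 12).

Theorem 8 applies to problems that are not calm with order 1 and whose linearized system has no error bound with order 1 (Example 17). Its proof shifts the convex cone in the linearized problem, so that every polyhedral branch that stays feasible is regular.

Section 2 collects the tools. Section 3 contains the optimality conditions and the examples that delimit them. Section 4 treats conic programs and complementarity constraints.

## 2. Notations and Preliminaries

All spaces are finite dimensional, and norms are Euclidean. A map is $C^{1,1}$ if its derivative is locally Lipschitz. We write $T(E,x)$ for the contingent cone to $E$ at $x$, and $\operatorname{ri}$ for relative interior. Cones need not be convex unless this is stated. We use three standard facts.

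**Proposition 1** (see [11, Proposition 6.27]). *If $E$ is closed, $x\in E$, and $v\in T(E,x)$, then $N(T(E,x),v)\subset N(E,x)$. In particular, $N(K,v)\subset N(K,0)$ for every closed cone $K$ and $v\in K$.*

**Proposition 2** (Hoffman [12]). *Let $P$ be a convex polyhedral cone and $A$ a linear map. There is $\kappa>0$ such that*
$$
d(w,\{w':Aw'+y\in P\})\le\kappa\,d(Aw+y,P)
$$
*for all $w$ and all $y$ for which the set on the left is nonempty.*

**Proposition 3** (see [13, 14]). *Let $\psi$ be Lipschitz on $\mathbb R^n$ with modulus $\ell$, let $\Lambda$ be linear, and let $K$ be closed. Suppose that $\hat w$ minimizes $\psi$ on $E=\{w:\Lambda w+y\in K\}$ and that $d(w,E)\le\kappa\,d(\Lambda w+y,K)$ near $\hat w$. Then $0\in\partial\psi(\hat w)+\Lambda^*\eta$ for some $\eta\in N(K,\Lambda\hat w+y)$ with $\|\eta\|\le\ell\kappa$.*

This is the Fermat rule for the exact penalty $\psi+\ell\kappa\,d(\Lambda\cdot+y,K)$, combined with the sum and chain rules.

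**Definition 4.**

(i) A closed set $E$ is *reducible* at $y\in E$ to a closed cone $K$ if $E=\Xi^{-1}(K)$ near $y$ for a $C^2$ map $\Xi$ with $\Xi(y)=0$ and $\nabla\Xi(y)$ surjective (compare [15]).

(ii) A closed convex cone $C$ is *amenable* [5] if for each face $F$ there is $\kappa>0$ with $d(v,F)\le\kappa\,d(v,C)$ for all $v\in\operatorname{span}F$.

(iii) A closed cone $C$ has *quadratic contact* if $d(v+tu,C)=O(t^2)$ as $t\downarrow0$, for each $v\in C$ and $u\in T(C,v)$.

**Lemma 5.** *A finite product of second-order and positive semidefinite cones is amenable and has quadratic contact. At each of its points it is reducible to a product of the same kind.*

*Proof.* Amenability follows from [5, Propositions 11 and 33]. The other two properties pass to products. For a second-order cone they hold because its boundary is smooth away from the vertex; at such boundary points it reduces to a half-line. For the semidefinite cone, reducibility is [15, Example 3.140]. Finally, if $v=\operatorname{diag}(v_{11},0)$ with $v_{11}\succ0$, a tangent matrix $u$ has $u_{22}\succeq0$. The Schur complement then shows that $v+tu+ct^2I\succeq0$ for large $c$ and small $t>0$. □

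**Lemma 6.** *Let $R$ be a convex polyhedral cone, $B$ a linear map, $L$ a subspace, and $C_1$ a closed cone with $C_1+L=C_1$. Suppose that $w\in R$ and $Bw\in C_1$ imply $Bw\in L$. Then there is $\kappa>0$ such that, for all $w$,*
$$
d(w,R\cap B^{-1}L)\le\kappa\,\big(d(w,R)+d(Bw,C_1)\big). \tag{5}
$$

*Proof.* Let $\pi$ be the orthogonal projection onto $L^\perp$. The cone $\pi BR$ is polyhedral, hence closed, and it meets $C_1$ only at $0$. By compactness of the unit sphere, there is $\kappa_1$ with
$$
\|\pi Bw\|\le\kappa_1d(\pi Bw,C_1)=\kappa_1d(Bw,C_1),\qquad w\in R.
$$
Proposition 2, applied to the system $w\in R$, $\pi Bw=0$, gives (5) for $w\in R$. The general case follows by first projecting $w$ onto $R$. □

## 3. Hölder Error Bounds and Necessary Optimality Conditions for (MOPEC)

We first relate (3) and (4) to the formulations in [1]. Condition (4) is [1, (66)] in compact form. By [1, Proposition 12], the error bound of [1, Definition 9] is (3) restricted to $x\in\Theta$. This restriction is immaterial for $\sigma\le1$: projecting $x$ onto $\Theta$ moves it by at most $d(\Psi(x),D)$ and multiplies that residual by at most a constant.

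We work under the following assumption.

**(A)** *The maps $g,h,q$ are $C^{1,1}$, and $D$ is reducible at $\Psi(\hat x)$ to $K=P\times C$, where $P=\bigcup_jP_j$ is a finite union of convex polyhedral cones and $C$ is a closed convex cone.*

For example, the condition on $D$ holds if each of $\operatorname{gph}Q$ and $\Theta$ is a product of finite unions of polyhedra, second-order cones, and semidefinite cones. By Lemma 5, $C$ can then be taken amenable and with quadratic contact.

Under (A), translate so that $\hat x=0$, let $\Xi$ be the reduction map, and put
$$
\Phi:=\Xi\circ\Psi,\qquad\Lambda=(A,B):=\nabla\Phi(0),
$$
$$
\rho(x):=d(\Phi(x),K),\qquad\rho_0(w):=d(\Lambda w,K),\qquad S_0:=\{w:Aw\in P,\ Bw\in C\}.
$$
Since $\nabla\Xi$ is surjective, $\rho(x)$ and $d(\Psi(x),D)$ are within constant factors of each other near $0$. So (3) may be written with $\rho$. Moreover, $\nabla\Psi(0)^*N(D,\Psi(0))=\Lambda^*N(K,0)$ by [11, Exercise 6.7]. Since $\Phi$ is $C^{1,1}$, there is $c>0$ with
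$$
|\rho(x)-\rho_0(x)|\le c\|x\|^2\quad\text{for $x$ near }0. \tag{6}
$$

As in [1], we scalarize by $\varphi(x):=\max_i(f_i(x)-f_i(0))$. Local weak efficiency means that $\varphi\ge0$ on $S$ near $0$. The function
$$
\varphi_0(w):=\liminf_{t\downarrow0}\varphi(tw)/t
$$
is positively homogeneous and globally Lipschitz, and its epigraph is $T(\operatorname{epi}\varphi,(0,0))$. Proposition 1 gives
$$
\partial\varphi_0(w)\subset\partial\varphi(0)\quad\text{for every }w. \tag{7}
$$
By the chain rule, each element of $\partial\varphi(0)$ lies in $\partial\langle\lambda,f\rangle(0)$ for some $\lambda$ in the unit simplex. Hence M-stationarity follows once we prove
$$
0\in\partial\varphi(0)+\Lambda^*N(K,0). \tag{8}
$$

The next lemma passes the error bound to the linearized system. The case $\sigma=1$ is known [16]. For $\sigma<1$ we use an iteration of Lyusternik–Graves type.

**Lemma 7.** *Let (A) hold at the local weak efficient solution $\hat x=0$, and let (3) hold with $\sigma>1/2$. Then $\varphi_0\ge0$ on $S_0$. Moreover, for every bounded set there is $M'>0$ such that, on this set,*
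$$
d(w,S_0)\le M'\rho_0(w)^{2\sigma-1}. \tag{9}
$$

*Proof.* For $w\in S_0$, (3) and (6) give $d(tw,S)=O(t^{2\sigma})=o(t)$. Since $\varphi$ is Lipschitz and nonnegative on $S$ near $0$, we get $\varphi_0(w)\ge0$.

Put $\tau:=2\sigma-1$. Let $\|w\|\le2$ and $0<\varepsilon:=\rho_0(w)\le\varepsilon_0$, where $\varepsilon_0$ is small, and take $t:=\varepsilon/(18c)$. By (6),
$$
\rho(tw)\le t\varepsilon+4ct^2\le2t\varepsilon.
$$
So there is $w'$ with $tw'\in S$ and
$$
\|w-w'\|\le M(2t\varepsilon)^\sigma/t=M_1\varepsilon^\tau,
$$
where $M_1$ does not depend on $w$. Decrease $\varepsilon_0$ so that $M_1\varepsilon_0^\tau/(1-2^{-\tau})\le1$. Then $\|w'\|\le3$, and (6) at the feasible point $tw'$ gives $\rho_0(w')\le9ct=\varepsilon/2$.

Start from $\|w\|\le1$ with $\rho_0(w)\le\varepsilon_0$ and repeat this step, stopping if $S_0$ is reached. The step lengths sum to at most $M_1\rho_0(w)^\tau/(1-2^{-\tau})\le1$. Thus the iterates stay in the ball of radius 2 and converge to a point of $S_0$, which proves (9) for such $w$. If $\|w\|\le1$ and $\rho_0(w)>\varepsilon_0$, use $d(w,S_0)\le1$. Homogeneity extends (9) to bounded sets. □

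We can now prove the main result.

**Theorem 8.** *Let $\hat x$ be a local weak efficient solution for (MOPEC), with $f$ locally Lipschitz. Suppose that (A) holds and that $C$ is amenable and has quadratic contact. If the constraint system has a local error bound with order $\sigma>3/4$ at $\hat x$, then $\hat x$ is M-stationary.*

*Proof.* Put $R_j:=A^{-1}P_j$, so that $S_0=\bigcup_j(R_j\cap B^{-1}C)$.

*Step 1: a maximal face.* For $v\in C$, let $F(v)$ be the face of $C$ that contains $v$ in its relative interior. Choose $\bar w\in S_0$ for which $\dim F(B\bar w)$ is maximal, and set
$$
\omega:=B\bar w,\qquad F:=F(\omega),\qquad L:=\operatorname{span}F,\qquad C_1:=\operatorname{cl}(C+L).
$$
For $v\in\operatorname{ri}F$ we have $C-\mathbb R_+v=C+L$, so $T(C,v)=C_1$. Furthermore,
$$
w\in S_0,\ \ Bw=v+v',\ \ v\in\operatorname{ri}F,\ \ v'\in C\quad\Longrightarrow\quad v'\in F,\ \ Bw\in\operatorname{ri}F. \tag{10}
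$$
Indeed, the face $F(Bw)$ contains $v$ and $v'$. Hence it contains $F$, and it equals $F$ by maximality.

Let $J$ be the set of indices $j$ for which some $w_j\in R_j$ satisfies $Bw_j\in\operatorname{ri}F$, and fix these points $w_j$. Applying (10) to $w+w_j$ gives
$$
j\in J,\ \ w\in R_j,\ \ Bw\in C\quad\Longrightarrow\quad Bw\in F. \tag{11}
$$

*Step 2: use of the order.* We claim that
$$
j\in J,\ \ w\in R_j,\ \ Bw\in C_1\quad\Longrightarrow\quad Bw\in L. \tag{12}
$$
For such $w$ and $t>0$, the point $w_j+tw$ lies in $R_j$. Quadratic contact at $Bw_j$ gives $\rho_0(w_j+tw)=O(t^2)$. By (9) there is $w(t)\in S_0$ with
$$
\|w(t)-w_j-tw\|=O(t^{4\sigma-2})=o(t),
$$
because $\sigma>3/4$. There are finitely many cones $R_i$, all closed. So for small $t$, any $R_i$ containing $w(t)$ also contains $w_j$, and then $i\in J$. By (11), $Bw(t)\in L$. Therefore $Bw=\lim_{t\downarrow0}B(w(t)-w_j)/t\in L$.

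*Step 3: a shifted system.* Define
$$
S_\omega:=\{w:Aw\in P,\ Bw-\omega\in C\}.
$$
This is a closed subset of $S_0$ containing $\bar w$. We claim that there is $\kappa>0$ with
$$
d(w,S_\omega)\le\kappa\,\big(d(Aw,P_j)+d(Bw-\omega,C)\big)\quad\text{for all }w\in\mathbb R^n,\ j\in J. \tag{13}
$$
Let $\delta$ denote the sum in parentheses. The implied constants below do not depend on $w$.

Since $\omega+C\subset C_1$, we have $d(Bw,C_1)\le\delta$. By (12), Lemma 6, and Proposition 2, there is $w'\in R_j$ with $Bw'\in L$ and $\|w-w'\|=O(\delta)$. The point $Bw'-\omega$ lies in $L$ and within $O(\delta)$ of $C$. By amenability, it lies within $O(\delta)$ of $F$.

Since $Bw_j$ is interior to $F$ relative to $L$, there is $t\ge0$ with $t=O(\delta)$ and $Bw'-\omega+tBw_j\in F$. Then $w'+tw_j\in S_\omega$, which proves (13).

*Step 4: multipliers.* Let $0<\varepsilon\le1$. Since $\varphi_0\ge0$ on $S_\omega$, the function $\varphi_0+\varepsilon\|\cdot\|$ attains its minimum over $S_\omega$ at some $w_\varepsilon$. By (10), $Bw_\varepsilon\in\operatorname{ri}F$. Hence every $j$ with $Aw_\varepsilon\in P_j$ belongs to $J$. For $w$ near $w_\varepsilon$, the distance $d(Aw,P)$ is attained on one of these $P_j$. So (13) gives
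$$
d(w,S_\omega)\le2\kappa\,d(\Lambda w-(0,\omega),K)\quad\text{for $w$ near }w_\varepsilon,
$$
with $\kappa$ independent of $\varepsilon$.

Let $\ell$ be a Lipschitz modulus of $\varphi_0$. Propositions 3 and 1, together with (7), provide $\xi_\varepsilon\in\partial\varphi(0)$ and $\eta_\varepsilon\in N(K,0)$ such that
$$
\|\xi_\varepsilon+\Lambda^*\eta_\varepsilon\|\le\varepsilon,\qquad\|\eta_\varepsilon\|\le2\kappa(\ell+1).
$$
The set $\partial\varphi(0)$ is compact and $N(K,0)$ is closed. Letting $\varepsilon\downarrow0$ along a subsequence yields (8). □

**Remark 9.** If the factor $C$ is absent, Step 2 is not needed and $\sigma>1/2$ suffices. This recovers the polyhedral case described in the introduction. If the factor $P$ is absent, (12) is Pataki's criterion [8] for closedness of $B^*N(C,0)$. When both factors are present, branches outside $J$ may have no multipliers; see Example 17. The shift by $\omega$ removes these branches.

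For a single second-order cone, smoothness of the objective lowers the critical order. The proof linearizes a second time along a critical direction, an idea taken from Gfrerer [9]. Here the nonlinear remainder is kept as a frozen right-hand side.

**Theorem 10.** *Let $\hat x$ be a local weak efficient solution for (MOPEC). Suppose that $f$ is $C^{1,1}$ and that (A) holds with $C$ a single second-order cone. If the constraint system has a local error bound with order $\sigma>2/3$ at $\hat x$, then $\hat x$ is M-stationary.*

*Proof.* Now $\varphi_0(w)=\max_i\langle\nabla f_i(0),w\rangle$ and $\varphi(x)=\varphi_0(x)+O(\|x\|^2)$. By Lemma 7, $\varphi_0\ge0$ on $S_0$.

*Case 1: $Bw=0$ for every $w\in S_0$ with $\varphi_0(w)=0$.* Apply Lemma 6 with $R=A^{-1}P_j\cap\{\varphi_0\le0\}$, $L=\{0\}$, and $C_1=C$. Together with Proposition 2, it shows that every $w$ with $\varphi_0(w)\le0$ satisfies
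$$
d(w,S_0)\le\kappa\,\big(d(Aw,P_j)+d(Bw,C)\big)\quad\text{for each }j.
$$
Hence $\varphi_0+\mu\rho_0\ge0$ on $\mathbb R^n$ for large $\mu$. The Fermat rule at $0$ gives (8).

*Case 2: some $\bar w\in S_0$ has $\varphi_0(\bar w)=0$ and $B\bar w\ne0$.* Put $K_1:=T(K,\Lambda\bar w)$. The cone $T(C,B\bar w)$ is a half-space or the whole space, so $K_1$ is a finite union of convex polyhedral cones $K_{1,i}$. Near $A\bar w$, the set $P$ coincides with a translate of its tangent cone. Since $C$ is convex and has smooth boundary away from its vertex, for small $v$ we have
$$
\Lambda\bar w+v\in K\ \Longrightarrow\ v\in K_1,\qquad v\in K_1\ \Longrightarrow\ d(\Lambda\bar w+v,K)=O(\|v\|^2). \tag{14}
$$

For small $t>0$, define
$$
S_t:=\{u:t(\bar w+u)\in S\},\qquad e_t(u):=t^{-1}\Phi(t(\bar w+u))-\Lambda(\bar w+u).
$$
On the unit ball, $e_t$ is $O(t)$ and has Lipschitz modulus $O(t)$. On that ball the error bound reads
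$$
d(u,S_t)\le Mt^{\sigma-1}d(\Lambda\bar w+\Lambda u+e_t(u),K)^\sigma. \tag{15}
$$
Let $u_t$ be a point of least norm in $S_t$, and put $\theta_t:=\|u_t\|$. By (15) at $u=0$, we have $\theta_t=O(t^{2\sigma-1})\to0$. Set
$$
y_t:=e_t(u_t),\qquad U_{t,i}:=\{u:\Lambda u+y_t\in K_{1,i}\},\qquad U_t:=\bigcup_iU_{t,i}.
$$
By (14), $u_t\in U_t$. By Proposition 2, each nonempty $U_{t,i}$ contains a point of norm at most $c_1t$, with $c_1$ independent of $t$.

Fix a constant $c_2$, and let $u\in U_t$ with $\|u\|\le c_2t$. By (14),
$$
d(\Lambda\bar w+\Lambda u+e_t(u),K)\le O(t^2)+\|e_t(u)-e_t(u_t)\|=O\big(t(t+\theta_t)\big).
$$
Insert this in (15) and use $(t+\theta_t)^{\sigma-1}\le t^{\sigma-1}$. Since $\sigma>2/3$,
$$
d(u,S_t)=O(t^{3\sigma-2})(t+\theta_t)=o(t+\theta_t). \tag{16}
$$
Taking $c_2=c_1$ gives $\theta_t\le c_1t+o(t+\theta_t)$, so $\theta_t=O(t)$. Thus the right side of (16) is $o(t)$ for each fixed $c_2$.

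Let $\varphi_1$ be the directional derivative of $\varphi_0$ at $\bar w$. It is the maximum of some of the functions $\langle\nabla f_i(0),\cdot\rangle$, and $\varphi_1(u)=\varphi_0(\bar w+u)$ for small $u$. Local weak efficiency gives a constant $c_3$ such that
$$
\varphi_1(u)\ge-c_3t\quad\text{for all small }u\in S_t. \tag{17}
$$

We claim that $\varphi_1$ is bounded below on $U_t$ for some small $t$. Otherwise it is unbounded below on $U_{t,i}$ for one index $i$ and a sequence $t\downarrow0$. By linear programming, there is $v$ with $\Lambda v\in K_{1,i}$ and $\varphi_1(v)=-1$. Choose $u_t'\in U_{t,i}$ with $\|u_t'\|\le c_1t$. For fixed $\mu>0$, the point $u_t'+\mu tv$ lies in $U_{t,i}$, hence within $o(t)$ of $S_t$. If $\ell$ is a Lipschitz modulus of $\varphi_1$, then (17) gives
$$
-c_3t\le\varphi_1(u_t'+\mu tv)+o(t)\le(\ell c_1-\mu)t+o(t).
$$
This is impossible for $\mu>\ell c_1+c_3$, and the claim follows.

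For such a $t$, the polyhedral function $\varphi_1$ attains its minimum on $U_t$ at some $u^*$. Apply Proposition 2 to the pieces that contain $u^*$. It gives $d(u,U_t)\le\kappa\,d(\Lambda u+y_t,K_1)$ near $u^*$. By Propositions 3 and 1,
$$
0\in\partial\varphi_1(u^*)+\Lambda^*N(K_1,\Lambda u^*+y_t)\subset\operatorname{conv}\{\nabla f_i(0):1\le i\le p\}+\Lambda^*N(K,0).
$$
This is M-stationarity. □

We next show that neither order can be lowered. In all examples $p=1$, $\hat x=0$, $\Theta$ is the whole space, and $Q$ is a constant cone. We use
$$
\mathcal L:=\{(a,b,z):a\ge0,\ b\ge0,\ z^2\le ab\},
$$
which is linearly isomorphic both to the three-dimensional second-order cone and to the cone of positive semidefinite $2\times2$ matrices. Two elementary facts are needed:
$$
(\alpha,\beta,\gamma)\in-N(\mathcal L,0),\ \ \alpha=0\quad\Longrightarrow\quad\gamma=0, \tag{18}
$$
$$
d((a,b,z),\mathcal L)\le\delta\quad\Longrightarrow\quad(a+2\delta,b+2\delta,z)\in\mathcal L. \tag{19}
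$$
In verifying error bounds, $x$ is an infeasible point near $0$, and $\varepsilon\le1$ is a suitable constant multiple of $\rho(x)$. After moving $x$ by $O(\rho(x))$, we may assume that the first entry of each $\mathcal L$-constraint is nonnegative.

**Example 11.** For $k\in\{2,3\}$, consider
$$
\min\ x_2+|x_1|^{(k+1)/2}\quad\text{s.t.}\quad(x_1,x_1^k,x_2)\in\mathcal L.
$$
Here $S=\{x_1\ge0,\ |x_2|\le x_1^{(k+1)/2}\}$, so $0$ is a minimizer. M-stationarity would require $\alpha=0$ and $\gamma=1$, contrary to (18).

The error bound holds with $\sigma=(k+1)/(2k)$. Indeed, (19) gives $x_2^2\le(x_1+\varepsilon)(x_1^k+\varepsilon)$. If $x_1^k\le\varepsilon$, then $|x_2|\le2\varepsilon^\sigma$. If $x_1^k>\varepsilon$, then
$$
|x_2|\le x_1^{(k+1)/2}(1+\varepsilon x_1^{-k})\le x_1^{(k+1)/2}+\varepsilon^\sigma. \tag{20}
$$
Thus, with one second-order cone, order $3/4$ fails for a $C^1$ objective ($k=2$), and order $2/3$ fails for a polynomial objective ($k=3$).

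**Example 12.** Consider the polynomial problem
$$
\min\ x_3+x_1^2\quad\text{s.t.}\quad(x_1,x_1^2,x_2)\in\mathcal L,\quad(x_2,x_1^3,x_3)\in\mathcal L.
$$
Feasible points satisfy $|x_3|\le x_1^{9/4}$, so $0$ is a local minimizer. M-stationarity would require $(\alpha_1,\gamma_1+\alpha_2,\gamma_2)=(0,0,1)$. Two applications of (18) exclude this.

We verify the error bound with order $3/4$. By (19),
$$
x_2^2\le(x_1+\varepsilon)(x_1^2+\varepsilon),\qquad x_3^2\le(x_2+\varepsilon)(x_1^3+\varepsilon).
$$
If $x_1^2\le\varepsilon$, then $x$ is within $O(\varepsilon^{3/4})$ of $(x_1,0,0)\in S$.

If $x_1^2>\varepsilon$, put $x_2':=\min\{x_2+\varepsilon,x_1^{3/2}\}$. The first inequality in (20), with $k=2$, gives
$$
|x_2'-x_2|\le\varepsilon x_1^{-1/2},\qquad x_2+\varepsilon\le x_2'(1+2\varepsilon x_1^{-2}). \tag{21}
$$
Hence $|x_2'-x_2|\le\varepsilon^{3/4}$ and $x_3^2\le x_2'(x_1^3+5\varepsilon)$. It follows that
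$$
|x_3|-\sqrt{x_2'x_1^3}\le\frac{5\varepsilon x_1^{3/4}}{(x_1^3+5\varepsilon)^{1/2}}\le(5\varepsilon)^{3/4}.
$$
So $d(x,S)=O(\varepsilon^{3/4})$ in both cases.

The next example shows that the product structure in (A) cannot be replaced by quadratic contact alone.

**Example 13.** Define the closed nonconvex cones
$$
V:=\{(s^4,s^3t,s^2t^2,st^3,t^4):s,t\in\mathbb R\},
$$
$$
W:=\{(a,b,e,z):e\ge0,\ z^2\le(|a|+e)(|b|+e)\}.
$$
The cone $V$ is a smooth surface away from $0$. The cone $W$ is a union of four convex cones, each the preimage of $\mathcal L\times\mathbb R^3_+$ under a linear map whose range meets the interior of that product. Hence $V$, $W$, and $V\times W$ have quadratic contact.

For $v=(v_0,\dots,v_4)$, put $\nu:=v_0+v_4$ and consider
$$
\min\ z+2v_2+2|\nu|^{5/3}\quad\text{s.t.}\quad v\in V,\quad(v_1,v_3,\nu^2,z)\in W.
$$
We show that $0$ is a local minimizer, has an error bound with order $5/6$, and is not M-stationary.

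*Optimality.* On $V$ we have $v_1v_3=v_2^2$ and $v_1^2,v_3^2\le\nu v_2$. For feasible points with $\nu\le1$, Young's inequality gives
$$
z^2\le v_2^2+2\nu^{5/2}v_2^{1/2}+\nu^4\le\tfrac32v_2^2+\tfrac52\nu^{10/3}\le(2v_2+2\nu^{5/3})^2.
$$

*Error bound.* Project $v$ onto $V$. By (19), we then have $z^2\le XY$, where $X:=|v_1|+\nu^2+\varepsilon$ and $Y:=|v_3|+\nu^2+\varepsilon$. From $|v_1|^3\le\nu^2|v_3|\le Y^2$ we obtain $X\le2Y^{2/3}$, so $X/Y\le2\varepsilon^{-1/3}$. The same bound holds for $Y/X$. Feasibility is restored by decreasing $|z|$ by at most
$$
\sqrt{XY}-\sqrt{(X-\varepsilon)(Y-\varepsilon)}\le\varepsilon\,\frac{X+Y}{\sqrt{XY}}=O(\varepsilon^{5/6}).
$$

*Absence of multipliers.* Let $(\alpha,\beta,\delta,\gamma)$ be a Fréchet normal to $W$ at $(a,b,e,z)$, and consider the slice of $W$ with $e$ fixed. If $ab=0$, the convex hull of the tangent cone to the slice contains $(0,0,\pm1)$, so $\gamma=0$. If $ab\ne0$, the slice has smooth boundary, and differentiating its equation gives $\gamma^2=4|\alpha\beta|$. Therefore every limiting normal with $\gamma\ne0$ satisfies $\gamma^2=4|\alpha\beta|$.

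M-stationarity would give $\gamma=-1$ and $-(0,\alpha,2,\beta,0)\in N(V,0)$, with $4|\alpha\beta|=1$. Identify linear forms on $\mathbb R^5$ with binary quartics through the parametrization of $V$. A Fréchet normal to $V$ at $0$ is a nonpositive quartic. A Fréchet normal at any other point has a repeated real linear factor. But
$$
st(\alpha s^2+2st+\beta t^2)
$$
has four distinct real linear factors, and so do all nearby quartics. Its negative is therefore not a limit of Fréchet normals.

**Remark 14.** Two further hypotheses of Theorem 8 are essential.

(i) Quadratic contact cannot be dropped. For $0<\sigma<1$, the power cone $\{(a,b,z):a,b\ge0,\ |z|\le a^{1-\sigma}b^\sigma\}$ is strictly convex, hence amenable [5, Proposition 9]. Minimize $x_2$ subject to $(x_1,0,x_2)$ lying in this cone. The minimizer $0$ has an error bound with order $\sigma$ and no multiplier.

(ii) The error bound cannot be replaced by the (MOPEC-) calmness that it implies [1, Theorem 10]. Following the pattern of Sturm's chain examples [4], minimize $x_{k+1}$ subject to $x_1^2\le0$ and $(x_j,0,x_{j+1})\in\mathcal L$ for $1\le j\le k$. By (19) and induction, $|x_j|=O(\rho(x)^{1-2^{-j}})$. So the problem is calm with order $1-2^{-k-1}$ at $0$, while (18) excludes multipliers.

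## 4. Applications

### 4.1. Applications to Second-Order Cone and Semidefinite Programs

Consider
$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\quad h(x)=0,\quad q(x)\in\Omega, \tag{22}
$$
where $g,h,q$ are $C^{1,1}$. This is (MOPEC) with $Q\equiv-\Omega$, and M-stationarity is the usual KKT condition.

If $\Omega$ is a product of second-order cones, let $k$ be the number of factors of dimension at least 3 in which $q(\hat x)$ vanishes. If $\Omega$ is a semidefinite cone, let $k:=\dim\ker q(\hat x)$.

**Corollary 15.** *Let $\hat x$ be a local weak efficient solution for (22). If a local error bound holds at $\hat x$ with order strictly greater than the relevant entry below, then $\hat x$ satisfies the KKT condition. For each entry except the one marked $\dagger$, the conclusion fails for some problem of that type having an error bound with the listed order.*

| $\Omega$ | $k$ | $f$ of class $C^{1,1}$ | $f$ locally Lipschitz |
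|---|---|---|---|
| second-order cones | $0$ | $1/2$ | $1/2$ |
| second-order cones | $1$ | $2/3$ | $3/4$ |
| second-order cones | $\ge2$ | $3/4$ | $3/4$ |
| semidefinite cone | $\le1$ | $1/2$ | $1/2$ |
| semidefinite cone | $2$ | $2/3$ | $3/4$ |
| semidefinite cone | $3$ | $3/4^{\dagger}$ | $3/4$ |
| semidefinite cone | $\ge4$ | $3/4$ | $3/4$ |

*Proof.* In the first three rows, (A) holds with $C$ a product of $k$ second-order cones. In the others, it holds with $C$ the semidefinite cone of order $k$. Polyhedral factors are absorbed into $P$. Sufficiency follows from Remark 9 and Theorems 10 and 8.

The problem $\min\{x:x^2\le0\}$, with $q$ constant, shows that $1/2$ fails. The other counterexamples are Examples 11 and 12, padded with zero coordinates or zero blocks. In the semidefinite case, each $\mathcal L$-constraint becomes a diagonal $2\times2$ block. Padding changes the residual by at most a constant factor, and a multiplier of the padded problem restricts to one of the original problem. □

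In the case marked $\dagger$, Example 11 shows that the critical order lies in $[2/3,3/4]$. We have not determined its value.

### 4.2. Applications to (MOPCC)

Consider the problem with complementarity constraints

(MOPCC)
$$
\min\ f(x)\quad\text{s.t.}\quad g(x)\in-\mathbb R^r_+,\quad h(x)=0,\quad0\le G(x)\perp H(x)\ge0,\quad x\in\Theta. \tag{23}
$$

**Corollary 16.** *Let $g,h,G,H$ be $C^{1,1}$, and let $\Theta$ be a product of a polyhedron with second-order and semidefinite cones. Let $\hat x$ be a local weak efficient solution for (MOPCC) at which a local error bound with order $\sigma$ holds. Then $\hat x$ is M-stationary in the sense of [1, Definition 20] in each of the following cases:*

*(i) $f$ is locally Lipschitz and $\sigma>3/4$;*

*(ii) $f$ is $C^{1,1}$, the only nonpolyhedral factor of $\Theta$ is one second-order cone, and $\sigma>2/3$.*

*Proof.* As in [1, Section 4.1], write (23) as (MOPEC) with $Q$ constantly equal to a finite union of polyhedral cones. By Lemma 5, Theorem 8 applies in case (i). In case (ii), use Theorem 10 if $\hat x$ is at the vertex of the second-order cone, and Remark 9 otherwise. The normal cone formula [1, Lemma 21] turns (4) into the stated form. □

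Our last example has one complementarity constraint and two cones. It satisfies the hypotheses of Theorem 8, but neither the calmness hypothesis of [1, Theorem 15] nor the linearized error bound used in [9].

**Example 17.** Consider
$$
\min\ |x_1|^{7/4}-x_3\quad\text{s.t.}\quad(x_1,x_4+x_1^2,x_2)\in\mathcal L,\quad(x_2,x_1^2,x_3)\in\mathcal L,\quad0\le x_3\perp x_4\ge0.
$$
Feasible points satisfy $x_3\le x_1^{7/4}$, so $0$ is a minimizer.

The error bound holds with order $7/9>3/4$. After a move of size $O(\rho(x))$, we may assume that the complementarity condition holds exactly. By (19), the point $(x_1+\varepsilon,x_2,0,x_4+\varepsilon)$ is feasible, so $d(x,S)\le x_3+2\varepsilon$. This settles the case $x_3=0$. Now let $x_4=0$.

* If $x_1\le\varepsilon^{4/9}$, then (19) gives $x_2=O(\varepsilon^{2/3})$ and $x_3=O(\varepsilon^{7/9})$, so the same feasible point suffices.
* If $x_1>\varepsilon^{4/9}$, take $x_2'$ as in (21). Then $|x_2'-x_2|\le\varepsilon^{7/9}$ and $x_3^2\le x_2'(x_1^2+5\varepsilon)$. Decreasing $x_3$ by at most $5\varepsilon x_1^{-1/4}\le5\varepsilon^{8/9}$ restores feasibility.

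At $x=(t,t^{3/2},2t^{7/4},0)$, the objective equals $-t^{7/4}$ and the residual is $O(t^2)$. So the problem is not calm with order 1. At $w=(1,t^2,t^3,0)$, we have $\rho_0(w)=O(t^4)$ and $d(w,S_0)\ge t^3$. So the linearized system has no error bound with order 1. Finally, (18) shows that the branch $x_4=0$, $x_3\ge0$ has no KKT multiplier. Theorem 8 nevertheless gives M-stationarity.

Complementarity over a second-order or semidefinite cone does not in general satisfy (A) when strict complementarity fails. The critical order of the error bound for such constraints is not determined here.
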